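# Counting precise groupings over an undirected graph, and the sample size for oracle recovery

Claude

*Autonomous unpublished manuscript*

**Summary**

In grouping pursuit, Zhu, Shen and Pan call a graph sufficiently precise when every proper part of every true group has more than twice as many edges to the rest of its group as to other groups. We replace the factor two by an arbitrary $\kappa>0$ and ask how many groupings one graph can describe with this precision. On $p$ nodes, the largest possible number of precise groups has exact order $p^{\lfloor 1+1/\kappa\rfloor}$. The largest possible number of partitions into $K$ precise groups has exact order $p^{\nu}$, where $\nu=0$ for $\kappa>1$ and $\nu=\lfloor K\lfloor 1+1/\kappa\rfloor/2\rfloor$ for $\kappa\le1$. Degrees, edge weights and the number of erroneous edges are unrestricted. The exponent determines a sample size. For a Gaussian design with known signs and groups of comparable size, $K+2\nu$ observations reconstruct the oracle estimator, with an error probability that vanishes with the noise level uniformly in $p$. For $\kappa\le1$, one observation fewer defeats every method on some graphs.

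Key words: Cut counting, grouping pursuit, LS sets, network analysis, oracle estimator.

## 1 Introduction and background

A regression with many more predictors than observations often comes with a network, whose edges suggest which predictors act together. Some edges are erroneous, so the network rarely dictates the grouping. Its statistical value depends on how many groupings it leaves open for the data to decide among.

Zhu, Shen and Pan [18] measure the quality of a network by comparing edges within and between groups. They introduce *sufficiently precise* graphs to handle perfectly correlated predictors, and their simulations suggest that the requirement is conservative. Their error bounds involve the number of competing groupings, which they bound only for the chain graph. This article connects these two ingredients by asking how many groupings a graph of given precision leaves open.

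Related statistical theory measures complexity in other ways. The bounds of [4, 16, 17] use the number of edges between groups or their total effective resistance. In particular, with $c_0$ such edges, the regression guarantee of [16] requires a sample size of order $c_0\log(1+p/c_0)$. Change points of a coefficient vector are localized in [14], and [15] studies grouping without a graph.

Two special cases of the counting question are classical. Sets that are precise with a factor above one are LS sets, and any two of them are nested or disjoint [12, 1]. Partitions into two sets that are precise with factor one are minimum cuts, of which a connected graph has at most $\binom p2$ [3].

Beyond these cases, the strongest relevant bounds concern nearly minimum cuts. A connected graph has $O(p^{\lfloor2\alpha\rfloor})$ cuts within a factor $\alpha$ of the minimum [8]. For $K$-cuts, the bound $O(p^{\alpha K})$ of [5] was recently sharpened to $O(p^{\lfloor\alpha K\rfloor})$ in [2]. Precision, however, compares the boundary of a group with its own interior. For $K=2$, these results give the exponent $\lfloor2/\kappa\rfloor$, about twice the correct one when $\kappa$ is small. For single groups, or for $K\ge3$, the factor $\alpha$ is unbounded and they give no polynomial bound.

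We obtain three results. First, we find the exact order of the largest number of precise groups and of precise groupings, for every $\kappa$. The number of groupings is bounded in $p$ exactly when $\kappa>1$. Second, all precise groupings can be listed in randomized polynomial time, so least squares over them can be solved globally when signs are known. Third, for a Gaussian design and $\kappa\le 1$, we find the exact number of observations needed for oracle recovery over graphs of precision $\kappa$. This number does not depend on $p$.

The counting proof borrows from [2] the device of choosing a minimal large region with small boundary, and then either contracting nodes or charging a cut for crossing the region; see also [10]. In [2], the charge comes from a global lower bound on cut weights. No such bound is available here, and Lemmas 1 and 2 in the Appendix take its place.

Section 2 defines precision and the estimator, and Section 3 treats computation. Section 4 states the theory, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in Section 7.

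## 2 Proposed method

Consider the linear model
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
with $X$ independent of $\varepsilon$. The predictors are the nodes $V=\{1,\dots,p\}$ of an undirected graph. Edges may have arbitrary positive weights $w$; in [18] all weights are one. For disjoint sets $A$ and $B$, let $d(A,B)$ be the total weight of the edges between them. Let $\partial A$ be the set of edges leaving $A$, and put $d(A)=w(\partial A)$.

**Definition 1 (Precision)** *A nonempty set $I\subseteq V$ is $\kappa$-precise if it induces a connected subgraph and*
$$d(E,I\setminus E)\ge\kappa\, d(E,V\setminus I)\quad\text{for every nonempty }E\subsetneq I .$$
*A grouping $\mathcal G=(I_0,\dots,I_{K_0})$ is a partition of $V$ into $K=K_0+1\ge2$ nonempty sets, with $I_0$ the zero group. It is $\kappa$-precise if every $I_j$ is.*

If a graph is sufficiently precise in the sense of Definition 3 of [18], then the true grouping is $2$-precise. Applying Definition 1 to $I\setminus Q$, and then to both $Q$ and $I\setminus Q$, gives
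$$d(Q,I\setminus Q)+\kappa\, d(Q,V\setminus I)\ge\kappa\, d(I)\qquad(\emptyset\ne Q\subseteq I),\tag{1}$$
$$d(Q,I\setminus Q)\ge\kappa\, d(I)/2\qquad(\emptyset\ne Q\subsetneq I).\tag{2}$$

Given $\kappa$ and $K_0$, we estimate $\beta^0$ by a solution $\hat\beta$ of
$$\min\|Y-X\beta\|^2\quad\text{subject to}\quad \beta_i=s_i\alpha_j\ (i\in I_j),\quad \alpha_0=0,\quad \mathcal G\text{ is }\kappa\text{-precise}.\tag{3}$$
If the signs $s_i=\pm1$ are optimized, (3) groups coefficients by absolute value, as in [18]. If the signs are known, we flip columns so that all $s_i=1$, and (3) groups coefficients by value. The oracle estimator $\hat\beta^{ol}$ is the least squares estimator given the true grouping $\mathcal G^0$ and the true signs. We assume throughout that $\mathcal G^0$ is $\kappa$-precise.

## 3 Computation

The candidates in (3) can be found without the data, by running the random contraction process of [9] and keeping its whole history.

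**Algorithm 1:**

**Step 1.** (Contraction) Start from singleton clusters. Choose an edge between different clusters with probability proportional to its weight, and merge the two clusters. Continue until no such edge remains, recording every cluster seen. Perform $B$ independent runs.

**Step 2.** (Verification) For each recorded set $I$ and each $x\in I$, minimize the left side of (1) over all $Q\subseteq I$ containing $x$. This is a minimum cut problem. Keep $I$ if (1) always holds.

**Step 3.** (Fitting) Form all groupings from the retained sets, and choose one with the smallest residual sum of squares.

**Theorem 1** *Let $\pi_0=(ep)^{-2/\kappa}$. Steps 1 and 2 return exactly the $\kappa$-precise sets with probability at least $1-2p\,\pi_0^{-1}\exp(-\pi_0B)$.*

For fixed $\kappa$ and $K$ and known signs, a global minimizer of (3) is therefore computable in randomized polynomial time.

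## 4 Theory

Put
$$k=\Big\lfloor1+\frac1\kappa\Big\rfloor,\qquad \nu=\begin{cases}0,&\kappa>1,\\ \lfloor Kk/2\rfloor,&\kappa\le1.\end{cases}$$
The letters $c$ and $C$ denote positive constants depending only on $\kappa$ and $K$.

### 4.1 The number of precise groupings

**Theorem 2** *(a) Every graph on $p$ nodes has at most $Cp^{k}$ sets that are $\kappa$-precise.*

*(b) Every graph on $p$ nodes has at most $Cp^{\nu}$ groupings that are $\kappa$-precise.*

*(c) For all large $p$, some simple unweighted graph has at least $cp^k$ such sets, and some simple unweighted graph has at least $cp^\nu$ such groupings.*

For $\kappa>1$, the proof gives fewer than $4^K$ unordered partitions. Hence a sufficiently precise graph reduces the search to a list whose length does not depend on $p$. The main content of the theorem is the range $\kappa\le1$, where the exponents jump whenever $1/\kappa$ reaches an integer.

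Theorem 2 can be combined with the exponential inequality used in [18]. Suppose that signs are optimized in (3) and that at most $p_0=|V\setminus I^0_0|$ nodes are allowed outside the zero group. Each signed grouping $\mathcal G$ defines a space of coefficient vectors. Let $P_{\mathcal G}$ be the projection onto the image of this space under $X$. Define $C_*=\min n^{-1}\|(I-P_{\mathcal G})X\beta^0\|^2$, where the minimum is over candidates whose space is not the true one.

**Corollary 1** *For every fixed design for which $\hat\beta^{ol}$ is unique,*
$$\mathbb P(\hat\beta\ne\hat\beta^{ol})\le C\exp\Big(-\frac{nC_*}{8\sigma^2}+p_0\log2+\nu\log p\Big).$$

The degree-of-separation condition in [18] contains a term $\log p$. Here that term is absent whenever $\kappa>1$, and in particular for every sufficiently precise graph.

### 4.2 The sample size for oracle recovery

Now let $X$ have independent $N(0,1)$ entries, and let the signs be known. Suppose that $\beta^0$ equals $\alpha^0_j$ on $I_j^0$, where $\alpha^0_0=0$ and $|\alpha^0_j-\alpha^0_l|\ge\eta$ for $j\ne l$. Let $m=\min_j|I^0_j|$.

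**Theorem 3** *(Sufficiency) For every graph and every $n\ge K+2\nu$,*
$$\mathbb P(\hat\beta\ne\hat\beta^{ol})\le C\Big(\frac{4\sigma}{\eta}\Big)^{n-K_0}\Big\{1+p^\nu\lceil m/3\rceil^{-(n-K_0)/2}\Big\}.\tag{4}$$
*The same bound holds for the probability that (3) selects a wrong grouping.*

If $m\ge p/(2K)$, or if $\kappa>1$, the factor in braces is bounded. Then $K+2\nu$ observations give an arbitrarily small error probability once $\eta/\sigma$ exceeds a constant that does not depend on $p$. For arbitrary group sizes and $\eta\ge8\sigma$, a sample size of order $1+\nu\log p$ suffices.

**Theorem 4** *(Necessity) Fix $\kappa\le1$, $n\le K+2\nu-1$, and any $\sigma,\eta>0$. There is a sequence of simple graphs on $p$ nodes such that*
$$\sup_{\hat{\mathcal G}}\ \inf_{\beta^0}\ \mathbb P(\hat{\mathcal G}=\mathcal G^0)\to0\quad\text{as }p\to\infty .$$
*The supremum is over all estimators of the partition. The infimum is over all $\beta^0$ as above with $m\ge p/(2K)$.*

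Thus $K+2\nu$ is the exact threshold for the class of graphs of precision $\kappa\le1$.

## 5 Examples

**Example 1 (The thresholds).** The following table covers one and four nonzero groups.

| Precision | Exponent $k$ | $\nu$ for $K=2$ | $K+2\nu$ for $K=2$ | $\nu$ for $K=5$ | $K+2\nu$ for $K=5$ |
|---|---|---|---|---|---|
| $\kappa>1$ | 1 | 0 | 2 | 0 | 5 |
| $1/2<\kappa\le1$ | 2 | 2 | 6 | 5 | 15 |
| $1/3<\kappa\le1/2$ | 3 | 3 | 8 | 7 | 19 |
| $1/4<\kappa\le1/3$ | 4 | 4 | 10 | 10 | 25 |

**Example 2 (Many erroneous edges).** Let the true groups be cliques of size $m$, each meeting at most $(m-1)/\kappa$ arbitrarily placed erroneous edges. The grouping is $\kappa$-precise. The number $c_0$ of erroneous edges can be of order $p$, and then so is $c_0\log(1+p/c_0)$. Theorem 3 still needs only $K+2\nu$ observations, although it uses a separation assumption that [16] does not.

**Example 3 (Precise partitions need not be small cuts).** Join two cliques of size $2s$ by $s$ edges, and attach a long path to one of them by a single edge. The two cliques and the path form a $1$-precise partition with cut weight $s+1$. The minimum $3$-cut has weight $2$.

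## 6 Discussion

A single parameter, the precision, controls how many groupings a graph can leave open and how many observations resolve them. The transition from a bounded list to a polynomial one occurs at precision one.

The results have several limitations. The constants in Theorem 2 are very large for small $\kappa$, and we have not optimized them. Theorems 3 and 4 assume known signs, and the threshold is a worst case over graphs. As in [18], the zero group is required to be precise. Without that requirement, Theorem 2(a) still gives Corollary 1 with $K_0k$ in place of $\nu$.

It remains open whether strict inequality in Definition 1 lowers the exponent $k$ to $1/\kappa$ when $1/\kappa\ge2$ is an integer. This would parallel the strict bound of [2].

## 7 Appendix

"Bounded" means bounded in terms of $\kappa$ and $K$, and "precise" means $\kappa$-precise unless another factor is named. A set *splits* $A$ if it contains some but not all nodes of $A$. It *separates* $u$ and $v$ if it splits $\{u,v\}$.

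**Proof of Theorem 1:** Fix a precise set $I$. If $d(I)=0$, then $I$ is a connected component and is always recorded. Otherwise, suppose that $I$ is currently a union of $r\ge2$ clusters. Summing (1) over them shows that the edges between these clusters weigh at least $\kappa(r-1)d(I)/2$. So the next chosen edge meeting $I$ lies inside $I$ with probability at least $\{1+2/(\kappa(r-1))\}^{-1}$. One run therefore records $I$ with probability at least
$$\exp\Big(-\frac2\kappa\sum_{r=2}^p\frac1{r-1}\Big)\ge\pi_0 .$$
A run records fewer than $2p$ sets, so there are at most $2p/\pi_0$ precise sets. Recorded sets are connected, so Step 2 tests precision exactly. A union bound completes the proof.

**Lemma 1** *(Covering) Let $A_1,\dots,A_N$ be precise sets, each containing a node that lies in none of the others. If each also contains a node lying in at least $M$ of the sets, then $M\le e^{2/\kappa}$. Consequently, the precise sets of size at most $L$ that contain a given node cover at most $Le^{2/\kappa}$ nodes.*

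**Proof of Lemma 1:** We may assume that $M\ge2$ is an integer. Let $f(x)$ be the number of sets containing $x$, and put $S=\sum_id(A_i)$.

For $1\le t<M$, the set $\{f>t\}$ splits every $A_i$. Since the $A_i$ are connected, this implies $S>0$. By (2), the edges of $\partial\{f>t\}$ inside $A_i$ weigh at least $\kappa d(A_i)/2$. Each such edge lies inside at most $t$ of the sets. Hence $d(\{f>t\})\ge\kappa S/(2t)$, and
$$\frac{\kappa S}2\log M\le\sum_{t\ge1}d(\{f>t\})\le\sum_{xy}w_{xy}|f(x)-f(y)|\le S .$$
For the last assertion, apply this to a minimal subfamily with the same union, with $M=N$. This completes the proof.

For $\kappa\le1$ we have $k\ge2$ and $k+1>1+1/\kappa$. We can therefore fix $0<\tau\le\kappa/8$ so that
$$\theta=\frac{\kappa}{1+\kappa}-2\tau\quad\text{satisfies}\quad(k+1)\theta\ge1+\tau.\tag{5}$$
Note that $\theta\ge\kappa/4$.

**Lemma 2** *(Cheap traces) Let $\kappa\le1$, $b>0$ and $W\subseteq V$. Let $F\supseteq\partial W$ be a set of edges with $w(F)\le Mb$. Consider the precise sets $I$ with $d(I)\ge b$ for which the edges of $\partial I\setminus F$ inside $W$ weigh at most $\theta b$. The number of distinct traces $I\cap W$ of these sets is bounded in terms of $\kappa$ and $M$.*

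**Proof of Lemma 2:** We first bound the VC dimension of the precise sets by counting Venn cells, as is done for cuts in [5]. A shattered set of $2^s$ nodes, with $s\ge2$, yields precise sets $A_1,\dots,A_s$ whose $2^s$ Venn cells are all nonempty. Let $A_1$ have the largest boundary weight, which is positive by connectedness. By (2), the edges between the $2^{s-1}$ cells inside $A_1$ weigh at least $2^{s-3}\kappa d(A_1)$. They all belong to $\partial A_2\cup\dots\cup\partial A_s$. Thus $2^{s-3}\kappa\le s-1$, and the VC dimension $D$ is bounded in terms of $\kappa$.

Haussler's theorem [6] states that, for any probability measure and $0<\gamma\le1$, a class of VC dimension $D$ has at most $e(D+1)(2e/\gamma)^D$ members whose pairwise symmetric differences have measure above $\gamma$.

Let $\mu(x)$ be the weight of the edges of $F$ at $x$, so that $\mu(V)\le2Mb$. If there are sufficiently many traces, Haussler's theorem gives two of our sets, $I$ and $I'$, with different traces and $\mu(I\triangle I')\le\tau b$. We may assume that $Q=(W\cap I)\setminus I'$ is nonempty.

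Every edge at $Q$ that is not in $F$ lies inside $W$. If it leads to $I\setminus Q$, it belongs to $\partial I'$. If it leads to $V\setminus I$, it belongs to $\partial I$. Hence both $d(Q,I\setminus Q)$ and $d(Q,V\setminus I)$ are at most $(\theta+\tau)b$. Since $(1+\kappa)(\theta+\tau)<\kappa$, this contradicts (1) and completes the proof.

**Proof of Theorem 2 for $\kappa>1$:** Suppose that precise sets $I$ and $I'$ intersect and neither contains the other. Put $a=d(I\cap I',I\setminus I')$ and $a'=d(I\cap I',I'\setminus I)$. Both are positive, and Definition 1 gives $a\ge\kappa a'$ and $a'\ge\kappa a$, which is impossible.

So the precise sets, together with $V$, form a tree under inclusion, as in [12]. Its leaves are the singletons, and it has at most $2p-1$ members. A partition into $K$ precise sets is the leaf set of a pruned tree with at most $2K-1$ members. The pruned tree is determined by recording "stop" or "descend" in depth-first order, which leaves fewer than $4^K$ possibilities. For (c), take the singletons, and a graph consisting of $K$ disjoint cliques.

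**Proof of Theorem 2(a,b) for $\kappa\le1$:** We treat both parts together. Let $\mathcal P$ be a family of tuples of precise sets. In (a), each tuple is a single set, and we put $g=1$. In (b), each tuple is a grouping, and we put $g=2$. A tuple that separates two nodes does so in exactly $g$ coordinates.

*Atoms and ranks.* An *atom* is a maximal set of nodes that no set occurring in $\mathcal P$ splits. Contracting atoms, while keeping parallel edges and deleting loops, preserves the boundaries and the precision of these sets. We may therefore take atoms to be single nodes.

The *scale* of a set $I$ with $d(I)>0$ is the integer power $b$ of $1+\tau$ such that $b\le d(I)<(1+\tau)b$. For $t\ge1$, a *certificate of level $t$* for coordinate $j$ consists of a scale $b_j$ and an edge set $F_j$ such that, in every tuple of $\mathcal P$,
$$I_j\text{ has scale }b_j,\qquad w(F_j)\le2tb_j,\qquad w(\partial I_j\cap F_j)\ge t\theta b_j .$$
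Each coordinate is assigned a *rank* in one of three ways:

- rank $k$, with no requirement and with $F_j=\emptyset$;
- rank $k-t$, where $1\le t<k$, with a certificate of level $t$;
- rank $0$, which requires $I_j$ to be the same in all tuples.

Ranks are inherited by subfamilies and survive the contraction of atoms.

Under a certificate of level $k$, (5) gives $w(\partial I_j\setminus F_j)\le\theta b_j$. Lemma 2 with $W=V$ then leaves boundedly many choices of $I_j$. So a certificate of level $k$ yields rank $0$ after the family is divided into boundedly many subfamilies.

*Claim.* Suppose that $|\mathcal P|\ge2$ and the ranks sum to at most $\rho$. Then there are distinct nodes $u,v$ such that the tuples separating them form boundedly many subfamilies, each with rank sum at most $\rho-g$.

To see that the claim suffices, let $f_\rho(a)$ be the largest size of a family, over all graphs, with at most $a$ atoms and rank sum at most $\rho$. Put $f_\rho=0$ for $\rho<0$. The tuples that do not separate $u$ and $v$ form a family with fewer atoms. Hence
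$$f_\rho(a)\le\max\{1,\ f_\rho(a-1)+Cf_{\rho-g}(a)\},\qquad f_\rho(1)\le1 .$$
Induction gives $f_\rho(a)=O(a^{\lfloor\rho/g\rfloor})$. Taking $\rho=k$ proves (a), and taking $\rho=Kk$ proves (b).

*Constants.* Put $b_*=\kappa^2/16$ and $\delta=\tau b_*$. There are boundedly many scales in $[b_*,1]$. Let $T$ be the product of their number, $K$, and the bound in Lemma 2 for $M=2k+2/b_*$. Put $L=2^T$. A further constant $L'\ge2L$ is chosen in Case 3.

Call a set *live* if it occurs in a coordinate of positive rank, and call its nodes live. Sets of rank $0$ contain no live node. Since $|\mathcal P|\ge2$, there are at least two live nodes.

*Case 1: some two live nodes $u,v$ are separated only by sets of size at most $L$, among the sets occurring in $\mathcal P$.* By Lemma 1 there are boundedly many such sets. Specifying the $g$ separating coordinates and their sets reduces $g$ positive ranks to zero. This proves the claim in Case 1.

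*Choice of a region.* Assume from now on that Case 1 fails, so that any two live nodes are separated by a live set of size above $L$. Let $J$ maximize $d(J)$ among the live sets with at least two nodes. Some live set $J'$ with $|J'|>L$ splits $J$. Hence $d(J)\ge d(J')>0$. Multiply all weights by a power of $1+\tau$ so that $1/2<d(J)\le1$. By (2), $d(J')\ge\kappa/4$.

Choose $W\subseteq J'$ minimal under inclusion subject to $|W|>L$ and $d(W)\le2$. Call a live set *ordinary* if it splits $W$ and has at least two nodes. An ordinary set $I$ splits $J'$, so $\kappa^2/8\le d(I)\le1$, and its scale lies in $[b_*,1]$. Moreover,
$$d(W\cap I)+d(W\setminus I)\le d(W)+2d(I)\le4 .$$
Let $Z(I)$ be one of the sets $W\cap I$ and $W\setminus I$ with $d(Z(I))\le2$. Minimality of $W$ gives $|Z(I)|\le L$.

*Case 2: $|W|\le L'$.* Call an ordinary set $I$ of scale $b$ *cheap in coordinate $j$* if it occurs there and the edges of $\partial I\setminus F_j$ inside $W$ weigh at most $\theta b$. Apply Lemma 2 to each coordinate and scale, with $F=F_j\cup\partial W$. The cheap sets have at most $T$ traces on $W$ in total. Since $|W|>2^T$, there are distinct $u,v\in W$ that no cheap set separates.

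Consider a tuple separating $u$ and $v$, and one of its $g$ separating sets $I_j$. If $I_j$ is a singleton, specify it, and its rank becomes zero. Otherwise $I_j$ is ordinary and not cheap. Specify its scale $b$ and its trace on $W$, for which there are boundedly many choices. The trace determines the edges of $\partial I_j$ inside $W$. These weigh at most $2b$, and those outside $F_j$ weigh more than $\theta b$. Adding them to $F_j$ gives a certificate of the next level. Thus each of the $g$ ranks falls by at least one, as claimed.

*Case 3: $|W|>L'$.* Call a pair of nodes *heavy* if the edges between them weigh at least $\delta/L^2$. For an ordinary set $I$, let $Q$ be a connected component of $Z(I)$ in the graph of heavy pairs. Then
$$d(Q,Z(I)\setminus Q)\le\delta,\qquad d(Q)\le3 .\tag{6}$$
Every division of $Q$ separates a heavy pair, so $Q$ is $\kappa'$-precise with $\kappa'=\delta/(3L^2)$.

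For $x\in W$, let $N(x)$ be the union of the $\kappa'$-precise subsets of $W$ that contain $x$ and have size at most $L$. By Lemma 1, $|N(x)|\le Le^{2/\kappa'}$. Also, $y\in N(x)$ if and only if $x\in N(y)$.

For each scale $b$ at which some ordinary set has $Z(I)=W\setminus I$, fix one such set $I^{(b)}$. Define a measure on $W$ by
$$\mu(x)=d(\{x\},V\setminus W)+\sum_j\frac{w(F_j\cap\partial\{x\})}{b_j}+\sum_b\mathbb I(x\notin I^{(b)}),$$
where $j$ ranges over the coordinates with certificates. The total mass is bounded, independently of $L'$. So is
$$\sum_{x\in W}\mu(N(x))\le Le^{2/\kappa'}\mu(W).$$
We can therefore choose $L'$ so large that there are always distinct $u,v\in W$ with $\mu(N(u))<\delta$ and $\mu(N(v))<\delta$. A tuple separating them is of one of two kinds.

(i) *Some separating set $I_j$ is a singleton, or is ordinary with $Z(I_j)=W\cap I_j$.* Say $u\in I_j$. If $I_j$ is ordinary, let $Q\subseteq N(u)$ be the component of $u$ in $Z(I_j)$. By (6) and the choice of $u$,
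$$d(Q,I_j\setminus Q)\le2\delta<\kappa d(I_j)/2 ,$$
so (2) forces $I_j=Q$. In both situations $I_j\subseteq N(u)$, which leaves boundedly many choices.

Coordinate $j$ cannot have a certificate, because that would give $\mu(I_j)\ge\theta>\delta$. Its rank is therefore $k$. Specifying $j$ and $I_j$ lowers the rank sum by $k\ge2\ge g$.

(ii) *Every separating set is ordinary with $Z(I_j)=W\setminus I_j$.* Two disjoint sets cannot each miss at most $L$ nodes of $W$, since $|W|>2L$. Hence $g=1$.

Say $u\in Z(I_j)$. Let $Q\subseteq N(u)$ be its component, and let $b$ be the scale of $I_j$. Since $\mu(Q)<1$, we have $Q\subseteq I^{(b)}$. Then (1) and $\kappa\le1$ give $d(Q)\ge\kappa b$.

An edge of $\partial Q$ belongs to $\partial I_j\setminus F_j$ unless it leads to $Z(I_j)\setminus Q$, leaves $W$, or lies in $F_j$. By (6), the choice of $u$, and $b\le1$, these exceptions weigh at most $2\delta\le2\tau b$. Consequently,
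$$w\big((\partial Q\cap\partial I_j)\setminus F_j\big)\ge(\kappa-2\tau)b\ge\theta b,\qquad d(Q)\le(1+3\tau)b\le2b .$$
Specify $b$ and $Q$, for which there are boundedly many choices, and add $\partial Q$ to $F_j$. This gives a certificate of the next level, and lowers the rank by one.

The claim holds in every case, which proves (a) and (b).

**Proof of Theorem 2(c) for $\kappa\le1$:** The construction adapts the parallel paths of [7, 2]. Write the list $0,\dots,K_0$ out $k$ times and split it into consecutive pairs, discarding any last unpaired entry. This gives a loopless multigraph with $K$ vertices, $\nu$ edges and maximum degree at most $k$. Replace each vertex by a clique with at least three nodes. Replace each edge by a path of $r\ge2$ edges joining the corresponding cliques.

Deleting one edge from each path gives $r^\nu$ different groupings. Each group $I$ has $d(I)\le k$. Let $\emptyset\ne E\subsetneq I$.

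- If $d(E,I\setminus E)\ge2$, then $d(E,V\setminus I)\le k\le(k-1)\,d(E,I\setminus E)$.
- If $d(E,I\setminus E)=1$, then $E$ or $I\setminus E$ is an end segment of a path, carrying exactly one boundary edge. Hence $d(E,V\setminus I)\le k-1$.

Since $\kappa\le1/(k-1)$, all these groupings are precise. Taking $r$ proportional to $p$ gives at least $cp^\nu$ groupings. The case $K=2$ gives at least $cp^k$ sets. This completes the proof.

**Proof of Corollary 1:** For a wrong candidate, put $z=(I-P_{\mathcal G})X\beta^0$. Its residual sum of squares exceeds that of the oracle by at least
$$H=\|z\|^2+2z^T\varepsilon-\varepsilon^TP_{\mathcal G}\varepsilon .$$
The last two terms are independent, so
$$\mathbb P(H\le0)\le\mathbb E\,e^{-H/(4\sigma^2)}\le2^{K_0/2}e^{-\|z\|^2/(8\sigma^2)} .$$
By Theorem 2 there are at most $Cp^\nu2^{p_0}$ candidates. A union bound completes the proof.

**Proof of Theorem 3:** *A local count.* We first show that, for $1\le r\le m/3$, at most $Cr^\nu$ precise groupings differ from $\mathcal G^0$ in at most $r$ nodes.

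Fix $j$. Among the $j$th groups of these groupings, take a minimal subfamily with the same union, say of $N$ sets. Any two of them share at least $|I_j^0|/3$ nodes of $I^0_j$. By averaging, each contains a node lying in at least $N/3$ of them. Lemma 1 gives $N\le3e^{2/\kappa}$, so their union has at most $3e^{2/\kappa}r$ nodes outside $I_j^0$.

Thus at most $3Ke^{2/\kappa}r$ nodes ever change group, and the family has at most $K+3Ke^{2/\kappa}r$ atoms. Contract the atoms and apply Theorem 2(b) to obtain the local count.

*Distance from the truth.* For a precise grouping $\mathcal G$, write $\beta^0=\gamma+h$, where $\gamma$ is the orthogonal projection of $\beta^0$ onto the coefficient space of $\mathcal G$. Call node $i$ *good* if $|h_i|<\eta/2$, and let $r(\mathcal G)$ count the other nodes. Then $\|h\|^2\ge r(\mathcal G)\eta^2/4$.

Suppose that $r(\mathcal G)<m$. Every true group then contains a good node. Good nodes from different true groups have different values of $\gamma$, so they lie in different groups of $\mathcal G$. Both groupings have $K$ groups, so this matches their groups bijectively. The zero groups are matched because $\gamma=0$ on $I_0$. After renumbering the nonzero groups, $\mathcal G$ and $\mathcal G^0$ therefore differ in at most $r(\mathcal G)$ nodes. In particular, every wrong grouping has $r(\mathcal G)\ge1$.

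*The error probability.* Put $q=n-K_0$. The vector $Xh\sim N(0,\|h\|^2I_n)$ is independent of $(P_{\mathcal G},\varepsilon)$. The residual sum of squares of $\mathcal G$ is $S_{\mathcal G}=\|(I-P_{\mathcal G})(Xh+\varepsilon)\|^2$, and that of the oracle is at most $\|\varepsilon\|^2$. Conditioning on $(P_{\mathcal G},\varepsilon)$ gives
$$\begin{aligned}\mathbb P(S_{\mathcal G}\le\|\varepsilon\|^2)&\le\mathbb E\exp\Big(\frac{\|\varepsilon\|^2-S_{\mathcal G}}{4\sigma^2}\Big)\le2^{n/2}\Big(1+\frac{\|h\|^2}{2\sigma^2}\Big)^{-q/2}\\&\le2^{K_0/2}\Big(\frac{4\sigma}\eta\Big)^qr(\mathcal G)^{-q/2}.\end{aligned}$$

We sum over wrong groupings, using the local count on dyadic ranges of $r(\mathcal G)\le m/3$ and Theorem 2(b) for the rest:
$$\sum_{\mathcal G}r(\mathcal G)^{-q/2}\le C\sum_{i\ge0}2^{i(\nu-q/2)}+Cp^\nu\lceil m/3\rceil^{-q/2}.$$
The series is bounded because $q\ge2\nu+1$. This proves (4).

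**Proof of Theorem 4:** Discarding observations cannot help, so let $n=K_0+2\nu$. Use the graph in the proof of Theorem 2(c), with $r$ fixed for now and with cliques of nearly equal size.

Draw the positions $x\in\{1,\dots,r\}^\nu$ of the deleted edges uniformly. Independently, draw the nonzero levels as $\alpha=\alpha^*+p^{-1/4}\zeta$, where $\alpha_j^*=2j\eta$ and $\zeta\sim N(0,I_{K_0})$. The resulting $\beta^0$ satisfies the conditions of the theorem with probability tending to one. It suffices to bound the probability of recovering $x$ under this prior.

*Removing the levels.* Write $Y=(U+R_x)\alpha+\varepsilon$. Column $j$ of $U$ is the sum of the predictors in clique $j$, and column $j$ of $R_x$ is the sum of the path predictors assigned to group $j$. As $p\to\infty$, we have $\|R_x\|=O_P(1)$, and the pseudoinverse of $U$ satisfies $\|U^+\|=O_P(p^{-1/2})$. Put $P=UU^+$ and
$$Y'=U\alpha+(I-P)R_x\alpha^*+\varepsilon .$$
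We pass from $Y'$ to $Y$ by shifting $\zeta$ by $p^{1/4}U^+R_x\alpha^*$ and $\varepsilon$ by $p^{-1/4}R_x\zeta$. Both shifts tend to zero in probability. Hence the total variation distance between the laws of $(X,x,Y)$ and $(X,x,Y')$ tends to zero.

Given $X$, the component $PY'$ is independent of $(x,(I-P)Y')$ and may be ignored. Choose an orthonormal basis of the range of $I-P$ that depends only on $U$. After subtracting a known vector, the remaining observation is
$$\sum_{i=1}^\nu a_iB_i(x_i-1)+\sigma\xi,\qquad\xi\sim N(0,I_{2\nu}).$$
Here $a_i\ne0$ is the difference between the levels $\alpha^*$ at the ends of path $i$. The $B_i$ are partial sums of projected predictors along the paths. They are independent standard Gaussian random walks in $\mathbb R^{2\nu}$, which we embed in Brownian motions.

*A volume bound.* Let $\mathcal R=\{\sum_ia_iB_i(t_i):t\in[0,1]^\nu\}$, and let $\mathcal R^{s}$ be its $s$-neighborhood. Given $X$, the decision regions for different values of $x$ are disjoint, and the noise density is at most $(2\pi\sigma^2)^{-\nu}$. On the event $\|\xi\|\le z$, the observation is within $z\sigma$ of the range of the sum over $[0,r]^\nu$. By Brownian scaling, this neighborhood has expected volume $r^\nu\,\mathbb E\,\mathrm{vol}(\mathcal R^{z\sigma/\sqrt r})$. Each $x$ has prior mass $r^{-\nu}$, so the success probability is at most
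$$\mathbb P(\|\xi\|>z)+(2\pi\sigma^2)^{-\nu}\,\mathbb E\,\mathrm{vol}\big(\mathcal R^{z\sigma/\sqrt r}\big).\tag{7}$$

It is known that $\mathrm{vol}(\mathcal R)=0$ almost surely [11]. For completeness, Lévy's argument for planar Brownian motion [13] applies as follows. The range over $[0,2]^\nu$ has expected volume $2^\nu\,\mathbb E\,\mathrm{vol}(\mathcal R)<\infty$. It is the union of $2^\nu$ ranges over unit cubes, each of expected volume $\mathbb E\,\mathrm{vol}(\mathcal R)$. Their pairwise overlaps therefore have volume zero. After recentering at the value at $(1,\dots,1)$, the ranges over $[0,1]^\nu$ and $[1,2]^\nu$ are independent copies of $\mathcal R$. Thus $\int\mathbb P(y\in\mathcal R)^2dy=0$, and $\mathbb E\,\mathrm{vol}(\mathcal R)=0$.

The set $\mathcal R$ is compact, and its diameter has finite moments of all orders. By dominated convergence, (7) tends to zero as first $r\to\infty$ and then $z\to\infty$. Letting $r$ grow sufficiently slowly with $p$ completes the proof.
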